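# An arbitrarily small relative loss of pseudomonotonicity makes variational inequalities exponentially hard for oracle methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-type methods solve Lipschitz pseudomonotone variational inequalities on a ball to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations, in any dimension. For a smooth operator $G$, pseudomonotonicity means, apart from a condition at its zeros, that the symmetrized Jacobian is positive semidefinite on $G(x)^\perp$. We allow one negative eigenvalue on this hyperplane, of modulus at most $\kappa$ times the next eigenvalue. For every $\kappa\in(0,1]$, every dimension $m\ge6$ and every $\varepsilon\le e^{-1/(c\kappa)}$, we prove that any randomized method then needs $\varepsilon^{-c\kappa m}$ evaluations in the worst case, where $c>0$ is an absolute constant. In infinite dimensions such problems may have no approximate solutions. From dimension three on, the inertial subgradient extragradient method may fail for all step sizes below the reciprocal Lipschitz constant. As a consequence, we classify the pointwise first-order hypotheses that are preserved by similarities, by positive multipliers and by adding a monotone linear map to the Jacobian. For operators with positive definite Jacobian at their zeros, such a hypothesis guarantees success of the method exactly when it implies pseudomonotonicity.

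**Keywords:** Pseudomonotone operator; Equilibrium problem; Variational inequality problem; Inertial subgradient extragradient method; Oracle complexity

## 1 Introduction

Let $\mathbb H$ be a real Hilbert space of dimension at least three, with closed unit ball $\mathbb B$, and let $C\subset\mathbb H$ be nonempty, bounded, closed and convex. The equilibrium problem for a bifunction $f$ asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. For $f(x,y)=\langle G(x),y-x\rangle$ it becomes the variational inequality problem

$$\text{find }x^*\in C\text{ such that }\langle G(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{VIP}$$

A point $x\in C$ is an *$\varepsilon$-solution* if

$$\operatorname{gap}(x):=\sup_{y\in C}\langle G(x),x-y\rangle\le\varepsilon .$$

An operator $G:\mathbb H\to\mathbb H$ is called

(1) *monotone* if $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x,y$;

(2) *pseudomonotone* if $\langle G(x),y-x\rangle\ge0$ implies $\langle G(y),y-x\rangle\ge0$.

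Pseudomonotonicity is the standard assumption for extragradient methods. Rehman, Kumam, Gibali and Kumam [1] use it to analyze a relaxed inertial version of the methods of [2, 3], and a related scheme is studied in [4]. For Lipschitz operators it gives the dimension-free bound $O(\varepsilon^{-2})$. In $\mathbb R^m$ it also gives algorithms that are polynomial in $m$ and $\log(1/\varepsilon)$ [5]. Unlike monotonicity, it survives multiplication of $G$ by a positive function. This is the source of the nonmonotone test operator $(13-\|x\|)x$ in [1, Example 5.4].

Can the assumption be weakened further while keeping this feature? Let $\mu_1(x)\le\mu_2(x)$ be the two lowest eigenvalues of the form $\langle DG(x)v,v\rangle$ on $G(x)^\perp$. Apart from a condition at the zeros of $G$, pseudomonotonicity is the inequality $\mu_1\ge0$ [6, 7]. A very mild relaxation is

$$\mu_2(x)>0,\qquad \mu_1(x)\ge-\kappa\,\mu_2(x).\tag{1}$$

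One might expect (1) to be harmless for small $\kappa$, because monotonicity tolerates the analogous relaxation. For dissipative flows $\dot x=-G(x)$ in $\mathbb R^m$, convergence persists when the two lowest eigenvalues of the full symmetrized Jacobian have a positive sum [8, 9].

Earlier negative results do not decide the question. Divergence examples such as those in [10, 11] concern particular methods and other relaxations. The exponential lower bounds for Brouwer fixed points [12–14] apply to all methods, but they concern general Lipschitz maps. Multiplying such a map by a small number makes its violation of monotonicity small in absolute terms. It does not change the ratio in (1).

In this paper we show that no positive $\kappa$ is harmless. The following statements hold for smooth Lipschitz operators that satisfy (1) and have positive definite Jacobian at their zeros.

- For $1$-Lipschitz operators on the unit ball in dimension $m\ge6$, and $\varepsilon\le e^{-1/(c\kappa)}$, every randomized method needs $\varepsilon^{-c\kappa m}$ evaluations in the worst case (Theorem 3.4). Both complexity bounds of the pseudomonotone case are therefore lost.
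- In infinite dimensions, the gap can be bounded away from zero on the whole ball (Theorem 3.5).
- In every dimension at least three, the method of [1] with constant parameters can fail for all step sizes up to the reciprocal Lipschitz constant (Theorem 3.6).

Theorem 3.7 shows that (1) is not just one relaxation among many. Every pointwise hypothesis with the invariance properties (H1)–(H3) below either implies pseudomonotonicity or admits all these operators for some $\kappa>0$.

Several ideas are borrowed. Hiding a solution at the end of a tube is due to Hirsch, Papadimitriou and Vavasis [12]. Randomized and coded versions appear in [13, 14], and infinite paths are used against fixed points in [15]. Revealing random vectors one at a time is a standard argument; see [16]. Spreading a bend over many scales resembles the attachment of thin handles in [17, 18]. The additional ingredient here is a helix, which keeps an arbitrarily long tube transverse to the hyperplanes of a monotone background field. This leaves only one weak direction in $G(x)^\perp$, and a slowly varying profile makes its negative eigenvalue relatively small.

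Section 2 collects definitions and known facts. Section 3 contains the construction and the theorems. Section 4 treats equilibrium and fixed point problems, and Section 5 gives examples and limitations.

## 2 Preliminaries

We write $(a\otimes b)v=\langle b,v\rangle a$. "Smooth" means $C^\infty$. For a $C^1$ operator $G$ and a point $x$ with $G(x)\ne0$, put

$$\mu_1(x)=\inf_{\substack{\|v\|=1\\ v\perp G(x)}}\langle DG(x)v,v\rangle,\qquad
\mu_2(x)=\sup_{\substack{\|e\|=1\\ e\perp G(x)}}\ \inf_{\substack{\|v\|=1\\ v\perp G(x),\,e}}\langle DG(x)v,v\rangle .$$

The self-adjoint operator on $G(x)^\perp$ representing this form has a spectral subspace of dimension at most one below $\mu_2$. Hence there is a unit vector $e\perp G(x)$ such that

$$\langle DG(x)v,v\rangle\ge\mu_1s^2+\mu_2\|w\|^2\quad\text{for }v=se+w,\ \ w\perp G(x),e.\tag{2}$$

At zeros we use the condition

**(Z)** If $G(x)=0$, then $\langle DG(x)v,v\rangle>0$ for all $v\neq0$.

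We call $G$ *$\kappa$-nearly pseudomonotone* if it satisfies (Z) and (1) holds wherever $G(x)\ne0$. This property is unchanged when $G(x)$ is replaced by $sG(tx)$ with $s,t>0$.

**Lemma 2.1** (cf. [6]). *If a $C^1$ operator $G$ satisfies* (Z) *and $\mu_1\ge0$ wherever $G\neq0$, then $G$ is pseudomonotone.*

*Proof.* Let $\psi(t)=\langle G(x+tv),v\rangle$, and suppose that $\psi(0)\ge0>\psi(1)$. Let $t_0$ be the last zero of $\psi$ in $[0,1)$. If $G(x+t_0v)=0$, then (Z) gives $\psi'(t_0)>0$, a contradiction.

Otherwise, apply $\mu_1\ge0$ at $x+tv$ to the vector $v-\psi(t)G/\|G\|^2$. This gives $\psi'\ge-c|\psi|=c\psi$ just to the right of $t_0$, for some $c>0$. Thus $e^{-ct}\psi$ is nondecreasing there, which is again a contradiction. ∎

**Lemma 2.2** ([19]). *If $G$ is continuous and pseudomonotone, then* (VIP) *has a solution on every nonempty bounded closed convex set.*

An *oracle method* chooses points of $\mathbb H$ adaptively and possibly at random. Each query returns the value and all available derivatives of $G$ at the chosen point. All other computation is free, and the method ends by returning a point of $C$.

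A *local hypothesis* is a set $\mathcal H$ of pairs $(g,D)$, with $g\in\mathbb H\setminus\{0\}$ and $D$ a bounded linear operator, such that $(g,D)\in\mathcal H$ implies:

**(H1)** $(Ug,\,tUDU^*)\in\mathcal H$ for every orthogonal $U$ and every $t>0$;

**(H2)** $(sg,\,sD+g\otimes p)\in\mathcal H$ for every $s>0$ and $p\in\mathbb H$;

**(H3)** $(g,\,D+S)\in\mathcal H$ for every monotone bounded linear $S$.

Condition (H1) is invariance under rotations and dilations. Condition (H2) is invariance under multiplication by positive functions. Condition (H3) says that additional monotonicity does no harm. We write $\mathcal G(\mathcal H)$ for the class of Lipschitz $C^1$ operators that satisfy (Z) and have $(G(x),DG(x))\in\mathcal H$ wherever $G(x)\ne0$.

## 3 Main results

We use the method of [1, Corollary 4.1] with constant parameters.

**Algorithm 1.** Choose $x_{-1},x_0\in\mathbb H$, $\lambda>0$, $\vartheta\in[0,1)$ and $\beta\in(0,1]$. For $n\ge0$:

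*Step 1.* Put $w_n=x_n+\vartheta(x_n-x_{n-1})$ and $y_n=P_C(w_n-\lambda G(w_n))$.

*Step 2.* Put $H_n=\{z:\langle w_n-\lambda G(w_n)-y_n,z-y_n\rangle\le0\}$ and $z_n=P_{H_n}(w_n-\lambda G(y_n))$.

*Step 3.* Put $x_{n+1}=(1-\beta)w_n+\beta z_n$.

Write $\Delta_n=x_n-x_{n-1}$. We first record the known pseudomonotone case, following the arguments of [1, 4]. The parameter condition

$$\beta(1-\vartheta+2\vartheta^2)<2(1-\vartheta)^2\tag{3}$$

is the small-step limit of the one in [4].

**Lemma 3.1.** *Let $G$ be pseudomonotone and $L$-Lipschitz, and assume* (3). *For all sufficiently small $\lambda$ and all starting points, $\sum_n\operatorname{gap}(y_n)^2<\infty$. If $L=1$, $C=\mathbb B$, $\vartheta=0$, $\beta=1$, $\lambda=1/2$ and $x_0=0$, the sum is at most $72$.*

*Proof.* Let $x^*$ be a solution and let $\lambda L<1$. The proof of [1, Lemma 3.1], which uses no weak continuity, gives

$$\|z_n-x^*\|^2\le\|w_n-x^*\|^2-(1-\lambda L)\|w_n-y_n\|^2 .$$

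The projection inequality for $y_n$ gives

$$\operatorname{gap}(y_n)\le(\lambda^{-1}+L)\operatorname{diam}(C)\,\|w_n-y_n\|.$$

The last assertion follows by summation.

In general $y_n=P_{H_n}(w_n-\lambda G(w_n))$, so $\|z_n-y_n\|\le\lambda L\|w_n-y_n\|$. Consequently,

$$\|x_{n+1}-x^*\|^2\le\|w_n-x^*\|^2-s\|\Delta_{n+1}-\vartheta\Delta_n\|^2,\qquad s=\frac1\beta\Big(1-\beta+\frac{1-\lambda L}{(1+\lambda L)^2}\Big).$$

Put $a_n=\|x_n-x^*\|^2$ and

$$\Psi_n=a_n-\vartheta a_{n-1}+\vartheta\big(1+\vartheta+s(1-\vartheta)\big)\|\Delta_n\|^2 .$$

Expand $\|w_n-x^*\|^2$ and use $\|\Delta_{n+1}-\vartheta\Delta_n\|^2\ge(1-\vartheta)(\|\Delta_{n+1}\|^2-\vartheta\|\Delta_n\|^2)$. This gives

$$\Psi_{n+1}\le\Psi_n-\big[s(1-\vartheta)^2-\vartheta(1+\vartheta)\big]\|\Delta_{n+1}\|^2 .$$

By (3), the bracket is positive for small $\lambda$. Then $a_n\le\vartheta a_{n-1}+\Psi_0$, so $\{a_n\}$ is bounded and $\{\Psi_n\}$ is bounded below. Hence $\sum\|\Delta_n\|^2<\infty$. Finally, $\beta(1-\lambda L)\|w_n-y_n\|\le\|\Delta_{n+1}-\vartheta\Delta_n\|$. ∎

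### 3.1 A long transverse curve

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. Put

$$\varphi(t)=t+(1-t)\chi(2t-1).$$

Then $\varphi(t)=t$ for $t\le1/2$ and $\varphi(t)=1$ for $t\ge1$. Also $0\le\varphi'\le3$, and $t\le\varphi(t)\le2t$ on $[0,1]$.

Fix orthonormal vectors $e_1,e_2$ and a number $\eta\in(0,1]$. The background operator is

$$G_0=I+\eta J,\qquad J=e_2\otimes e_1-e_1\otimes e_2 .$$

It satisfies $\langle G_0x,x\rangle=\|x\|^2$ and $\|x\|\le\|G_0x\|\le\sqrt2\|x\|$.

Let $N$ be odd and $\delta\in(0,1]$. Let $u_0,\dots,u_N$ be unit vectors in $\ker J$ such that

$$u_i\perp u_j\ \text{ if }i-j\text{ is odd},\qquad\|u_i-u_j\|\ge\delta\ \text{ if }i\ne j.\tag{4}$$

With $t_*=N+1$, define

$$\gamma(t)=a(t)(e_1\cos t+e_2\sin t)+p(t),\qquad a(t)=2\chi(4t-1)\,\chi(t_*+9-t),$$

$$p(t)=\begin{cases}\varphi(t)u_0,&t\le1,\\ u_{j-1}\cos\frac{\pi\chi(t-j)}2+u_j\sin\frac{\pi\chi(t-j)}2,&j\le t\le j+1,\ \ 1\le j\le N,\\ \big(1+(t-t_*)\chi(t-t_*)\big)u_N,&t\ge t_*.\end{cases}$$

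We also allow $N=\infty$, omitting the last factor of $a$ and the last line of $p$.

The curve is smooth and $\gamma(0)=0$. There is an absolute constant $K\ge2$, fixed from now on, with $\|\gamma'\|,\|\gamma''\|\le K$. Moreover $\|\gamma'\|\ge1$, because at each $t$ either $a=2$ or $\|p'\|=1$.

Let $\Gamma$ be a smooth oriented curve without endpoints, with unit tangent $\tau$ and curvature vector $q$. Put $d(x)=\operatorname{dist}(x,\Gamma)$. For $0<r\le1/(8K)$, we call $\Gamma$ an *$r$-track* if:

**(T1)** $\|q\|\le K$, and every $x$ with $d(x)<2r$ has a unique nearest point $\bar x\in\Gamma$, which depends smoothly on $x$;

**(T2)** every point $z\in\Gamma$ is of one of the following types:

- *radial*: $z=s\tau$ for some $s\in\mathbb R$, $J\tau=0$ and $q=0$;
- *transverse*: $\|z\|\le11$ and $\langle G_0z,\tau\rangle\ge\eta/(4K)$.

**Lemma 3.2.** *The curve $\gamma(\mathbb R)$ is an $r$-track with $r=\delta/(20K^2)$. Its points with $1/4\le t\le t_*+9$ are transverse, and the others are radial.*

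*Proof.* For $t<1/4$ and $t>t_*+9$ the curve runs along the lines $\mathbb Ru_0$ and $\mathbb Ru_N$, respectively. In between, $\|\gamma\|^2\le104$ and

$$\langle G_0\gamma,\gamma'\rangle=\eta a^2+aa'+\langle p,p'\rangle .$$

This is at least $1/4$ on $[1/4,1/2]$. It is at least $4\eta$ on $[1/2,t_*+8]$, where $a=2$ and $\|p\|$ is nondecreasing. It is at least $-8+9$ on $[t_*+8,t_*+9]$. This proves (T2).

For unit vectors $u,u'$ and $\alpha\ge0$ we have $|1-\alpha|\le\|u-\alpha u'\|$, and hence

$$\|u-u'\|\le2\|u-\alpha u'\|.\tag{5}$$

We claim that

$$\|\gamma(t)-\gamma(s)\|\ge\min\{(t-s)/2,\ \delta/4\}\qquad(s<t).\tag{6}$$

If $t\le1/2$ or $s\ge t_*+1$, then $\|p(t)-p(s)\|=t-s$. So assume that $t>1/2$ and $s<t_*+1$.

If $t\ge t_*+8$, then $\|p(t)\|\ge9$. Here $\|p(s)\|\le2$ for $s\ge0$, while $p(s)\perp p(t)$ for $s<0$ because $N$ is odd. Thus (6) holds.

Otherwise $a(t)=2$, and (6) is clear if $a(s)\le1$. If $a(s)>1$, then $s>1/4$ and three cases remain.

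- If $t-s\le\pi$, the components in $\operatorname{span}\{e_1,e_2\}$ differ by at least $\sqrt8\sin\frac{t-s}2\ge\frac{t-s}2$.
- If $t-s>\pi$ and $s\ge N$, then $\|p(t)\|>3$ and $\|p(s)\|\le2$.
- If $t-s>\pi$ and $s<N$, then $p(s)$ and $p(t)$ involve disjoint sets of indices, and $p(t)$ has a term $\alpha u_i$ with $\alpha\ge1/\sqrt2$. Project onto the span of the vectors whose index has the parity of $i$. By (4) and (5), the projections differ by at least $\alpha\delta/2\ge\delta/4$.

This proves (6).

Let $d(x)<2r$. By (6), the parameters $t$ with $\|x-\gamma(t)\|\le2r$ lie in an interval of length at most $8r$. On this interval the second derivative of $\frac12\|x-\gamma(t)\|^2$ is at least $1-K(2r+8Kr)\ge1/2$. So the nearest point exists and is unique, and it is smooth in $x$ by the implicit function theorem. Finally, $\|q\|\le\|\gamma''\|/\|\gamma'\|^2\le K$. ∎

### 3.2 The operator attached to a track

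Let $\Gamma$ be an $r$-track and let $\kappa\in(0,1]$. Put

$$\sigma=\frac{\eta^2}{\eta^2+(128K)^2},\qquad\zeta=\frac{\sigma\kappa}6,\qquad\Lambda=\log\frac{320}r,\qquad\rho_1=\zeta r\,e^{-(2\Lambda+2)/\zeta}.\tag{7}$$

Choose $0<\rho\le\rho_1$. With $l=\zeta\log(\zeta r/d)$, define two functions of $d\ge0$ as follows.

| Range | $A(d)$ | $B(d)$ |
|---|---|---|
| $d\ge\zeta r$ | $\frac r{16}\chi(2-2d/r)$ | $0$ |
| $\rho\le d\le\zeta r$ | $\frac r{16}\exp\big(\Lambda\chi(l/(2\Lambda))\big)$ | $20\chi(l/2-\Lambda)$ |
| $0\le d\le\rho$ | $20\varphi(d/\rho)$ | $20$ |

Both functions are smooth, take values in $[0,20]$ and vanish for $d\ge r$. We have $A=20$ on $[\rho,\rho_1]$. At every $d$,

$$B=0\quad\text{or}\quad A=20\quad\text{or}\quad B=20.\tag{8}$$

For $d\ge\zeta r$ we have $|A'|\le1/4$ and $2KA\le1/4$. For $0<d\le\zeta r$,

$$-A'\le\zeta A/d,\qquad|B'|\le\zeta A/d,\qquad2K(A+B)\le\zeta A/d.\tag{9}$$

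In the middle range, (9) follows from $\chi'\le2$, $B\le A$ and $4Kd\le\zeta$, together with $A=20$ wherever $B'\ne0$. In the inner range, it follows from $A'\ge0$, $B'=0$ and $A/d\ge20/\rho\ge20/(\zeta r)$.

For $0<d(x)<2r$ let $\nu=(x-\bar x)/d(x)$, and evaluate $\tau$ and $q$ at $\bar x$. Define

$$G(x)=G_0x+A(d(x))\,\nu-B(d(x))\,\tau,\tag{10}$$

where $A\nu=0$ on $\Gamma$, and $G=G_0$ where $d\ge r$.

**Lemma 3.3.** *The operator* (10) *has the following properties.*

(i) *It is smooth, and its least Lipschitz constant lies between $20/\rho$ and $200/\rho$.*

(ii) *Let $d(x)<r$. If $\bar x$ is transverse, then $\eta/(8K)\le\|G(x)\|\le45$. If $\bar x$ is radial, then $\|G(x)\|\ge\min\{r/16,\|x-20\tau\|\}$.*

(iii) *It is $\kappa$-nearly pseudomonotone. If $\eta\le\kappa/4$, then also*

$$\|DG(x)-DG(x)^*\|\le\kappa\,\mu_2(x)\quad\text{wherever }G(x)\ne0.\tag{11}$$

(iv) *For $C=30\mathbb B$ and $x\in C$, we have $\operatorname{gap}(x)\ge\|G(x)\|$.*

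*Proof.* (i) Near $\Gamma$ we have $G(x)=G_0x+(20/\rho)(x-\bar x)-20\tau$, so $G$ is smooth.

Let $d(x)<r$. Differentiating $\langle x-\bar x,\tau\rangle=0$ gives

$$D\bar x=\omega\,\tau\otimes\tau,\qquad D\tau=\omega\,q\otimes\tau,\qquad\omega=(1-\langle x-\bar x,q\rangle)^{-1}.$$

Here $0<\omega\le2$ and $|1-\omega|\le2Kd$. Let $\Pi$ be the orthogonal projection onto $\{\nu,\tau\}^\perp$. For $d>0$ we have $\nabla d=\nu$ and $D\nu=(\Pi+(1-\omega)\tau\otimes\tau)/d$. Therefore

$$DG=I+\eta J+A'\,\nu\otimes\nu+\frac Ad\,\Pi+\frac Ad(1-\omega)\,\tau\otimes\tau-B'\,\tau\otimes\nu-B\omega\,q\otimes\tau.\tag{12}$$

On $\Gamma$ this formula holds with any unit vector $\nu\perp\tau$ and with $A/d=A'=20/\rho$. We use this convention below.

Since $|A'|\le60/\rho$, $A/d\le40/\rho$, $|B'|\le20/\rho$ and $2K(A+B)\le10/\rho$, we get $\|DG\|\le200/\rho$. On $\Gamma$ we have $\langle DG\,\nu,\nu\rangle=1+20/\rho$, which gives the lower bound.

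(ii) Write $g=G(x)-\Pi G(x)$ for the component of $G(x)$ in $\operatorname{span}\{\nu,\tau\}$.

Suppose that $\bar x$ is transverse. Then $\|G_0x\|\le16$, so $\|G(x)\|\le45$ and $\|\Pi G(x)\|\le16$. Also $\langle G_0x,\tau\rangle\ge\eta/(4K)-\eta r\ge\eta/(8K)$. The three alternatives in (8) give, respectively,

$$\langle G,\tau\rangle\ge\frac\eta{8K},\qquad\langle G,\nu\rangle\ge4,\qquad\langle G,\tau\rangle\le-4.\tag{13}$$

Thus $\|g\|\ge\eta/(8K)$.

Suppose that $\bar x=s\tau$ is radial. Then we have the orthogonal decomposition

$$G(x)=(s-B)\tau+(d+A)\nu+\eta d\,J\nu .$$

If $d\ge\rho$, then $d+A\ge r/16$. If $d\le\rho$, then $\|G(x)\|^2\ge(s-20)^2+d^2=\|x-20\tau\|^2$. This proves (ii).

In the radial case $\|\Pi G(x)\|\le d\le\|g\|$. So in both cases

$$\|\Pi G(x)\|\le\frac{128K}\eta\,\|g\|.\tag{14}$$

(iii) Where $d\ge r$ we have $DG=I+\eta J$, and all assertions are immediate. Let $d<r$. By (ii), a zero of $G$ must be a radial point of $\Gamma$. At such a point $DG=I+\eta J+(20/\rho)(I-\tau\otimes\tau)$, so (Z) holds.

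Now let $G(x)\neq0$. By (12), (9) and the bounds preceding (9),

$$\langle DG(x)v,v\rangle\ge\frac12\|v\|^2+\frac Ad\big(\|\Pi v\|^2-3\zeta\|v\|^2\big),\quad\forall v\in\mathbb H.\tag{15}$$

By (14), $g\ne0$. Choose a unit vector $e\in\operatorname{span}\{\nu,\tau\}$ orthogonal to $g$. Then $e\perp G(x)$.

If $v\perp G(x),e$, then $v-\Pi v$ is parallel to $g$, and

$$\|v-\Pi v\|\,\|g\|=|\langle\Pi v,\Pi G(x)\rangle| .$$

Together with (14), this gives $\|\Pi v\|^2\ge\sigma\|v\|^2$. Since $3\zeta=\sigma\kappa/2$, inequality (15) yields

$$\mu_2\ge\frac12+\frac{\sigma A}{2d},\qquad\mu_1\ge-\kappa\frac{\sigma A}{2d}\ge-\kappa\mu_2 .$$

Finally, (12) and (9) give $\|DG-DG^*\|\le2\eta+|B'|+2KB\le2\eta+2\zeta A/d$. For $\eta\le\kappa/4$ this is at most $\kappa\mu_2$.

(iv) We have $\operatorname{gap}(x)=\langle G(x),x\rangle+30\|G(x)\|$, which settles the case $\|x\|\le29$. For $\|x\|\ge29$,

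$$\langle G(x),x\rangle\ge\|x\|\big(\|x\|-20\sqrt2\big)>20.\tag{16}$$

This completes the proof. ∎

For the track of Lemma 3.2 with finite $N$, the point $20u_N$ is a zero of $G$. Since $0\in\Gamma$, we have $\|G(x)\|\ge\|x\|\ge r$ wherever $d(x)\ge r$. On the initial ray $\bar x=s\tau$ with $s\le1/4$. Lemma 3.3(ii) therefore gives

$$\|G(x)\|\ge\min\{\eta r/16,\ \|x-20u_N\|\},\quad\forall x\in\mathbb H.\tag{17}$$

For $N=\infty$ there is no final ray, and $\|G(x)\|\ge\eta r/16$ everywhere.

### 3.3 Lower bounds

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\in(0,1]$, let $m$ be an integer with $6\le m\le\dim\mathbb H$, and let $0<\varepsilon\le e^{-1/(c\kappa)}$. Consider the smooth, $1$-Lipschitz, $\kappa$-nearly pseudomonotone operators for which* (VIP) *on $\mathbb B$ has a unique solution. Any oracle method that returns an $\varepsilon$-solution with probability at least $1/2$ for each of them needs, in the worst case, at least*

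$$\varepsilon^{-c\kappa m}$$

*queries. If the operators must also satisfy* (11), *the same holds with $\kappa^3$ in place of $\kappa$ in the bound and in the restriction on $\varepsilon$.*

*Proof.* Take $\eta=1$ for the first assertion and $\eta=\kappa/4$ for the second. Up to absolute factors, $\zeta$ then equals $\kappa$ or $\kappa^3$, respectively. Take $r=\delta/(20K^2)$ and $\rho=\rho_1$.

*Choice of $\delta$.* By (7) and $\eta\ge\zeta\ge e^{-1/\zeta}$, there is an absolute constant $C_0$ such that

$$\frac{\eta r\rho_1}{3\cdot10^6}\ge\delta^{C_0/\zeta}\qquad(0<\delta\le1/2).$$

Put $\delta=\varepsilon^{\zeta/C_0}$. If $c$ is small enough, then $\delta\le2^{-16}$.

For a tuple satisfying (4), let $G$ be the operator (10), and put

$$\widehat G(x)=\frac{\rho_1}{6000}\,G(30x).$$

By Lemma 3.3 and (17), $\widehat G$ belongs to the class in the theorem. If $x$ is an $\varepsilon$-solution for $\widehat G$ on $\mathbb B$, then

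$$\|G(30x)\|\le180000\,\varepsilon/\rho_1<\eta r/16 .$$

By (17), $\|30x-20u_N\|<r$. Queries to $\widehat G$ and to $G$ are equivalent. It therefore suffices to bound the number of queries to $G$ needed to come within distance $r$ of $20u_N$.

*Random instances.* Put $\ell=\lfloor m/2\rfloor-1$, so that $\ell-1\ge m/7$. Choose orthogonal $\ell$-dimensional subspaces $E_0,E_1$ of $\ker J$.

A maximal $\delta$-separated subset of the unit ball of $\mathbb R^{\ell-1}$ has $M\ge\delta^{-(\ell-1)}$ points, by comparison of volumes. Lifting it to a hemisphere gives $\delta$-separated sets $\mathcal U_i\subset E_i$, each consisting of $M$ unit vectors.

Let $N$ be the largest odd integer not exceeding $\sqrt M/4$. Since $M\ge2^{16}$,

$$N\ge M^{1/4}\ge\delta^{-m/28}=\varepsilon^{-\zeta m/(28C_0)}.\tag{18}$$

Choose $u_0,\dots,u_N$ independently, with $u_j$ uniform in $\mathcal U_{j\bmod2}$. Call the tuple *good* if its entries are distinct. Good tuples satisfy (4), and they have probability at least $1-N^2/M\ge15/16$.

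Say that $x$ *points to* $u\in\mathcal U_i$ if $P_{E_i}x\neq0$ and the normalization of $P_{E_i}x$ lies at distance less than $\delta/2$ from $u$. Any $x$ points to at most one element of each $\mathcal U_i$.

Let $1\le k\le N$. For $t\ge k+1$, the vector $p(t)$ has a term $\alpha u_j$ with $j\ge k$ and $\alpha\ge1/\sqrt2$. Since $4\sqrt2\,r<\delta/2$, inequality (5) gives

$$\operatorname{dist}\big(x,\gamma([k+1,\infty))\big)<2r\ \Longrightarrow\ x\text{ points to some }u_j\text{ with }j\ge k.\tag{19}$$

The part $\gamma((-\infty,k+1])$ depends only on $u_0,\dots,u_k$. Fix these vectors and a point $x$, and consider all good completions of the tuple for which the distance in (19) is at least $2r$. By (10), they all give the same operator on the open ball of radius $r$ about $x$. Let $\mathcal O_k(x;u_0,\dots,u_k)$ be their common answer to the query $x$. If there is no such completion, use the answer of $G_0$.

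*Simulation.* Take a method that makes fewer than $N$ queries, and fix its random seed. We may assume that it queries $\xi_1,\dots,\xi_{N-1}$ and returns $\xi_N$. Run it with the $k$th query answered by $\mathcal O_k$, letting it act arbitrarily on inconsistent answers.

In this simulation $\xi_k$ depends only on $u_0,\dots,u_{k-1}$. For $j\ge k$ it therefore points to $u_j$ with probability at most $1/M$. The probability that this happens for some $1\le k\le j\le N$ is at most $N^2/M\le1/16$.

Suppose that it does not happen and that the tuple is good. By (19) and induction on $k$, the simulation coincides with the true run. By (19) with $k=N$, the output lies at distance at least $2r$ from $20u_N$.

Thus the success probability, conditional on a good tuple, is at most $1/15$ for every seed. Averaging over seeds, there is a good tuple on which the randomized method succeeds with probability at most $1/15$. So at least $N$ queries are needed, and (18) completes the proof. ∎

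The second assertion shows that the obstruction remains when the Jacobian is also arbitrarily close to symmetric, in the relative sense of (11).

**Theorem 3.5.** *Let $\dim\mathbb H=\infty$ and $\kappa\in(0,1]$. There is a smooth, $1$-Lipschitz, $\kappa$-nearly pseudomonotone operator for which $\inf_{x\in\mathbb B}\operatorname{gap}(x)>0$ on $C=\mathbb B$.*

*Proof.* Take $\eta=\delta=1$, $N=\infty$, $\rho=\rho_1$ and an orthonormal sequence $\{u_j\}\subset\ker J$. Then $\|G\|\ge r/16$ everywhere. Apply Lemma 3.3(iv) and pass to $\widehat G$ as above. ∎

**Theorem 3.6.** *Let $\dim\mathbb H\ge3$, $\kappa\in(0,1]$, $\vartheta\in[0,1)$ and $C=30\mathbb B$. There are a smooth Lipschitz $\kappa$-nearly pseudomonotone operator $G$ and a nonempty open set $W\subset C$ with the following properties. The only solution of* (VIP) *is $0$. If $L$ is the least Lipschitz constant of $G$, then for all $\lambda\in(0,1/L]$, $\beta\in(0,1]$ and $x_{-1}=x_0\in W$, Algorithm 1 satisfies*

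$$\|x_n\|\ge1,\qquad\operatorname{gap}(y_n)\ge\frac1{8K},\qquad\forall n\ge0.$$

*Proof.* Take $\eta=1$, and let $\Gamma$ be the circle $t\mapsto2(e_1\cos t+e_2\sin t)$. It is an $r$-track with $r=1/(8K)$, and all its points are transverse. Define $G$ by (10) with $\rho=10^{-3}(1-\vartheta)^2\rho_1$. By Lemma 3.3, the origin is the only zero of $G$ and the only solution.

Put $W=\{x:d(x)<\rho_1/2\}$ and

$$v_n=x_n+\frac\vartheta{1-\vartheta}\Delta_n,\qquad h=\frac{45\lambda}{(1-\vartheta)^2}.$$

Since $\lambda\le\rho/20$, we have $h\le\rho_1/400$. We prove by induction that

$$d(v_n)\le\rho_1/2,\qquad\|\Delta_n\|\le(1-\vartheta)h.\tag{20}$$

This holds for $n=0$. Assume it for $n$. Then $x_n$ and $w_n$ lie within distance $h$ of $v_n$, and $\|G(w_n)\|\le45$. The point $w_n-\lambda G(w_n)$ lies within distance $2h$ of $v_n$, so it belongs to $C$. Hence it equals $y_n$, and $H_n=\mathbb H$. It follows that

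$$\Delta_{n+1}=\vartheta\Delta_n-\beta\lambda G(y_n),\qquad v_{n+1}=v_n-\frac{\beta\lambda}{1-\vartheta}G(y_n).$$

As $\|G(y_n)\|\le45$, we get $\|\Delta_{n+1}\|\le(1-\vartheta)h$ and $\|v_{n+1}-v_n\|\le h$. If $d(v_n)\le\rho_1/4$, this completes the step.

Otherwise the ball of radius $2h$ about $v_n$ lies in $\{\rho_1/8\le d\le\rho_1\}$. There $A=20$ and $\|D\nu\|\le8/\rho_1$. By (13), every $x\in[v_n,v_{n+1}]$ satisfies

$$\langle G(y_n),\nu(x)\rangle\ge4-45\cdot\frac8{\rho_1}\cdot3h>0.$$

Since $\nabla d=\nu$, we obtain $d(v_{n+1})\le d(v_n)$. This proves (20).

Thus $d(x_n)<r$ and $d(y_n)<r$ for all $n$. The first inequality gives $\|x_n\|\ge1$. The second gives the bound on the gap, by Lemma 3.3(ii) and (iv). ∎

### 3.4 Classification of local hypotheses

**Theorem 3.7.** *Let $\dim\mathbb H\ge3$, let $\mathcal H$ satisfy* (H1)–(H3), *and let $\vartheta,\beta$ satisfy* (3). *The following are equivalent.*

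(a) *Every $G\in\mathcal G(\mathcal H)$ is pseudomonotone.*

(b) *For every $L$-Lipschitz $G\in\mathcal G(\mathcal H)$ and every nonempty bounded closed convex $C$, there is $\lambda\in(0,1/L)$ such that Algorithm 1 gives $\operatorname{gap}(y_n)\to0$ from all starting points.*

*If $\dim\mathbb H=\infty$, they are also equivalent to each of the following.*

(c) *Problem* (VIP) *on $\mathbb B$ is solvable for every $G\in\mathcal G(\mathcal H)$.*

(d) *For each $\varepsilon>0$, some oracle method with a bounded number of queries returns an $\varepsilon$-solution on $\mathbb B$, with probability at least $1/2$, for every $1$-Lipschitz $G\in\mathcal G(\mathcal H)$ whose problem is solvable.*

*Proof.* Lemmas 2.2 and 3.1 show that (a) implies the other statements.

Suppose that (a) fails. By Lemma 2.1 there are $(g,D)\in\mathcal H$ and a unit vector $e_0\perp g$ with $\langle De_0,e_0\rangle=-\alpha<0$. Put

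$$R=\|D\|+2\|D\|^2/\alpha,\qquad\kappa=\alpha/(8R)\in(0,1].$$

For $v=se_0+w$ with $w\perp e_0$, Young's inequality gives

$$\langle Dv,v\rangle\le R\big(\|w\|^2-4\kappa s^2\big).\tag{21}$$

We show that every Lipschitz $\kappa$-nearly pseudomonotone operator $G$ belongs to $\mathcal G(\mathcal H)$. Fix $x$ with $g'=G(x)\ne0$, and take $e$ from (2). Choose an orthogonal $U$ that sends $g/\|g\|$ to $g'/\|g'\|$ and $e_0$ to $e$. Put

$$D_1=\frac{\mu_2(x)}{2R}\,UDU^* .$$

By (H1) and (H2), $(g',D_1)\in\mathcal H$. For $v=se+w$ with $w\perp g',e$, relations (1), (2) and (21) give

$$\langle(DG(x)-D_1)v,v\rangle\ge\mu_2(x)\big(\tfrac12\|w\|^2+\kappa s^2\big).$$

So $DG(x)-D_1$ is uniformly positive on $g'^\perp$. By Young's inequality, $S=DG(x)-D_1+t\,g'\otimes g'$ is monotone for large $t$. Now (H2) and (H3) give

$$(g',DG(x))=(g',\,D_1-t\,g'\otimes g'+S)\in\mathcal H .$$

Therefore (b) fails by Theorem 3.6. If $\dim\mathbb H=\infty$, then (c) fails by Theorem 3.5. Statement (d) fails by Theorem 3.4, applied with a fixed $\varepsilon$ and arbitrarily large $m$. ∎

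## 4 Applications

### 4.1 Equilibrium problems

Let $G$ be $1$-Lipschitz on $\mathbb R^m$ and put $f(x,y)=\langle G(x),y-x\rangle$. Then $f$ is continuous, vanishes on the diagonal and is affine in $y$. Moreover,

$$f(x,z)-f(x,y)-f(y,z)=\langle G(x)-G(y),z-y\rangle\le\tfrac12\|x-y\|^2+\tfrac12\|y-z\|^2 .$$

Thus $f$ satisfies all of conditions (A1)–(A4) of [1], except possibly pseudomonotonicity. Knowing the whole section $f(x,\cdot)$ is equivalent to knowing $G(x)$. Theorem 3.4 therefore gives the following.

**Corollary 4.1.** *Let $\kappa,m,\varepsilon$ be as in Theorem 3.4. Consider the equilibrium problems on $\mathbb B\subset\mathbb R^m$ with the above bifunctions, where $G$ is smooth, $1$-Lipschitz and $\kappa$-nearly pseudomonotone. Suppose that a method accesses $f$ only through sections $f(x,\cdot)$ and, for each such problem, finds $x\in\mathbb B$ with $\inf_{y\in\mathbb B}f(x,y)\ge-\varepsilon$ with probability at least $1/2$. Then it uses at least $\varepsilon^{-c\kappa m}$ sections in the worst case.*

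This covers the proximal methods of [1, 2], with any rule for inertia, relaxation, anchoring or step sizes that accesses $f$ in this way.

### 4.2 Fixed points

Suppose that $T$ is continuous, $T(\mathbb B)\subset\mathbb B$ and $I-T$ is pseudomonotone. Then $T$ has a fixed point: apply Lemma 2.2 and take $y=Tx^*$ in (VIP). This conclusion also admits no relaxation of the form (1).

**Corollary 4.2.** *Let $\dim\mathbb H=\infty$ and $\kappa\in(0,1]$. There is a smooth $(1+\kappa)$-Lipschitz map $T:\mathbb H\to\mathbb H$ such that $T(\mathbb B)\subset\mathbb B$, $I-T$ is $\kappa$-nearly pseudomonotone, and $\inf_x\|x-Tx\|>0$.*

*Proof.* Take the unscaled operator $G$ from the proof of Theorem 3.5. Put $\lambda=\kappa\rho/200$ and $T_0=I-\lambda G$. On $30\mathbb B$ we have $\|G\|\le72$.

If $\|x\|\le29$, then $\|T_0x\|\le30$. If $29\le\|x\|\le30$, then (16) gives

$$\|T_0x\|^2\le\|x\|^2-40\lambda+72^2\lambda^2\le\|x\|^2 .$$

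Hence $T(x)=T_0(30x)/30$ has the required properties. ∎

## 5 Examples and limitations

**Example 5.1.** The condition $\mu_1+\mu_2>0$ is the analogue on $G(x)^\perp$ of the convergence criterion in [8, 9]. It satisfies (H1)–(H3) and follows from (1) when $\kappa<1$. By Theorems 3.4–3.6, it guarantees neither dimension-free complexity, nor existence in Hilbert space, nor convergence of Algorithm 1. The same holds for the weaker condition $\mu_2\ge0$.

**Example 5.2.** A quasimonotone $C^1$ operator satisfies $\mu_1\ge0$ wherever it does not vanish [6]. Under (Z) it is pseudomonotone by Lemma 2.1. So, for $C^1$ operators on $\mathbb H$, passing from pseudomonotonicity to quasimonotonicity relaxes only the behavior at zeros. This is consistent with Theorem 3.7.

Theorem 3.7 classifies only hypotheses with properties (H1)–(H3). It does not cover the existence of a Minty solution [5, 20], which is a global assumption. Nor does it cover exact gradient structure, which violates (H3), or bounds involving a fixed length scale, which violate (H1). Theorem 3.4 requires $\varepsilon\le e^{-1/(c\kappa)}$. We do not know whether this range, or the linear dependence of the exponent on $\kappa$, is optimal.
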